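# FINITE-SAMPLE VALIDITY AND EXACT DETECTION LIMITS WITH AN ESTIMATED TREATMENT ANCHOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How accurately must treatment be predicted before a proxy test for hidden confounding can be trusted? The existing guarantee for the treatment-anchored test is asymptotic. It covers a fixed set of smooth transformations and requires products of regression errors to vanish faster than $n^{-1/2}$. We construct an *envelope test* that controls false positives at every sample size, for arbitrary transformations or the entire conditional-mean null. It accepts error bounds of any size for any subset of the regressions. Under continuity and moment conditions, it detects every alternative that any test valid under those bounds can detect. It also attains the best error exponent and, as the level tends to zero, the smallest expected sample size, including the leading constant. Fourth-root error bounds give root-$n$ detection. We compute the exact detection boundary in Gaussian models, and for binary treatment with no learning condition at all.

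## 1 INTRODUCTION

Patients who receive a medication may recover better partly because their households have more resources. Suppose resources are unrecorded but a noisy income measurement $W$ is available. One can ask how much $W$ changes the predicted treatment $T$, and whether that change also predicts adjusted recovery $Y$. Anonymous (2027) calls this change the *treatment anchor* and builds the diagnostic AO-CES on it. Under that paper's measurement assumptions, such an association is evidence of a hidden common cause.

The anchor must be estimated, and estimation error can create the association being tested. Theorem 1 of Anonymous (2027) addresses this with a first-order correction. For each fixed law, it bounds the limiting false-positive rate. It assumes a fixed number of twice-differentiable transformations and $o_{\mathbb P}(n^{-1/4})$ errors in six kinds of regression, or corresponding product rates. It gives no bound at a given sample size, and none when these rates fail.

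Suppose the analyst will only vouch that the predicted probability of receipt has root-mean-square error at most .05, or that the true probability lies between .2 and .8. Which tests are then valid, and what can they detect? These questions belong together, because a test that never rejects is valid. We answer both.

### 1.1 Related work and the research gap

The correction in AO-CES comes from locally robust estimation with generated regressors (Chernozhukov et al., 2022; Escanciano & Pérez-Izquierdo, 2026). Escanciano (2026) develops orthogonal tests for infinitely many moments, and Wu et al. (2026) bound the error of regression on an estimated covariate. The inferential guarantees in this line of work are asymptotic and depend on learning rates.

Balakrishnan et al. (2023) and Jin & Syrgkanis (2025) study what is possible when only error bounds for fitted regressions are known. We use their model of information. Their results concern worst-case estimation of a scalar, up to constants. We determine testability at each alternative, with exact constants, for a null that conditions on an unknown regression. Gu et al. (2026) improve product rates by also using the learner's function class, which our model does not supply.

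Shah & Peters (2020) prove that unrestricted conditional independence is untestable by hiding a variable in the digits of a continuous covariate. Our converse develops this idea. It hides several regressions with overlapping arguments while preserving their defining equations, their error bounds, and the null.

The remaining tools have established origins. Optimizing over unobserved values characterizes latent-variable moment models (Ekeland et al., 2010; Schennach, 2014). Duality describes the e-variables, or nonnegative statistics with null mean at most one, for hypotheses given by linear constraints (Larsson et al., 2025). Divergence from the null governs optimal tests (Hoeffding, 1965; Goldenshluger et al., 2015; Grünwald et al., 2024; Agrawal & Ramdas, 2025), including sequential tests of weakly compact nulls (Ram & Ramdas, 2026). The estimated-anchor null is generally neither convex nor weakly closed. Our main step identifies the latent-variable model that replaces it without losing any attainable power.

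### 1.2 Contributions

We provide: (1) a test valid at all sample sizes, without smooth transformations, consistent regressions, or a variance floor **(Theorem 1)**; (2) root-$n$ detection under the learning conditions of the earlier theorem **(Corollary 1)**; (3) the exact set of detectable alternatives, together with one test that attains the optimal sample-size constant and error exponent at each **(Theorem 2)**; (4) closed forms for that set in Gaussian and binary-treatment models **(Propositions 1–2)**.

## 2 OBSERVED DATA AND KNOWLEDGE OF THE FITS

### 2.1 Measurements and the null

A record is $O=(W,C_T,C_Y,T,Y)$, where $C_T,C_Y$ are recorded contexts and $T,Y$ are square-integrable. Following Anonymous (2027), put $C=C_T$, $X=(W,C)$, $V=(T,C_Y)$, and

$$m_1=\mathbb E[T\mid X],\quad m_0=\mathbb E[T\mid C],\quad g=\mathbb E[Y\mid V],\quad A_0=m_1-m_0,\quad R=Y-g.$$

We treat both of the following nulls:

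$$\theta_j:=\mathbb E[R\,h_j(A_0)]=0\ \text{ for all }j,\qquad\text{or}\qquad \mathbb E[R\mid V,A_0]=0. \tag{1}$$

The first, the *moment null*, is the one in the earlier theorem. The second, the *conditional null*, is the full implication of no hidden confounding in that paper's Assumption 2.

Regressions are fitted on development data, on which we condition. The test records $O_1,O_2,\ldots$ are i.i.d. and independent of those data.

### 2.2 Restrictions and error budgets

Each regression, and each null, says that a residual has conditional mean zero. Table 1 lists these *restrictions*.

**Table 1:** Restrictions, with $A=m_1-m_0$. The correction regressions $r_j,q_j,k_j$ are optional. Only $q_j,k_j$ need a derivative.

| Quantity | Residual $\rho$ | Conditioning variables |
|---|---|---|
| $m_1(X)$ | $T-m_1$ | $X$ |
| $m_0(C)$ | $T-m_0$ | $C$ |
| $g(V)$ | $Y-g$ | $V$ |
| $r_j(V)$ | $h_j(A)-r_j$ | $V$ |
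| $q_j(X)$ | $(Y-g)h_j'(A)-q_j$ | $X$ |
| $k_j(C)$ | $(Y-g)h_j'(A)-k_j$ | $C$ |
| Moment null | $(Y-g)h_j(A)$ | none |
| Conditional null | $Y-g$ | $V,A$ |

Collect the regression values in $\nu=(\nu_1,\ldots,\nu_B)$. Block $\nu_b$ is a function of a subvector $S_b$ of the record and takes values in a specified set $\mathcal R_b$. In Table 1 the blocks have arguments $C$, $X$, and $V$. A regression described by finitely many numbers may instead be placed in a parameter $\gamma\in\Gamma$. If there is no such regression, $\Gamma$ is a single point. Every restriction has the form

$$\mathbb E[\rho(O,\nu,\gamma)\mid G_\rho,\ a_\rho(O,\nu,\gamma)]=0. \tag{2}$$

Here $G_\rho$ is a possibly empty subvector of $O$. The function $a_\rho$ is the anchor in the last row and is constant otherwise.

Knowledge of the fits enters through *budgets*

$$\mathbb E[\ell(O,\nu,\gamma)]\le 0. \tag{3}$$

For example, the loss $\ell=\{\widehat m_1(X)-m_1\}^2-.05^2$ expresses the error bound in the introduction. Budgets may use other norms, bound moments of the data, or be absent. Overlap is expressed through the ranges $\mathcal R_b$. Equations (2)–(3) include integrability.

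Let $\mathcal N$ be the set of laws satisfying the chosen restrictions and budgets for some $\gamma$ and some measurable functions $\nu_b(S_b)$. We assume it is nonempty. A *test* is a possibly randomized stopping time $\tau$ at which the null is rejected. It is *valid* at level $\alpha\in(0,1)$ if $P(\tau<\infty)\le\alpha$ for every $P\in\mathcal N$. A test on $n$ records is the case $\tau\in\{n,\infty\}$.

## 3 CONSTRUCTING AND TESTING THE ENVELOPE

### 3.1 Why minimize over regression values?

AO-CES averages the corrected product

$$\widehat\psi_j=(Y-\widehat g)\{h_j(\widehat A)-\widehat r_j\}+\widehat q_j(T-\widehat m_1)-\widehat k_j(T-\widehat m_0),\qquad \widehat A=\widehat m_1-\widehat m_0. \tag{4}$$

Substituting fitted values leaves a bias. We instead evaluate each record at its least favorable regression values and charge for departures from the fits.

For each restriction, let $Z_\rho=(G_\rho,(\nu_b)_{b:S_b\subseteq G_\rho},a_\rho)$. A *certificate* is a finite sum

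$$\Lambda(o,\nu,\gamma)=\sum_\rho w_\rho(Z_\rho)\,\rho+\sum_\ell\lambda_\ell\,\ell,\qquad\lambda_\ell\ge0. \tag{5}$$

The weights are measurable, and each product must be integrable at the true regressions of every null law. Bounded weights always qualify. The *envelope* is

$$e_\Lambda(o,\gamma)=\inf_{\nu\in\prod_b\mathcal R_b}\{1+\Lambda(o,\nu,\gamma)\}, \tag{6}$$

provided this is nonnegative for all $o$. Otherwise set $e_\Lambda(\cdot,\gamma)=0$. The infimum is over a vector of numbers, separately for each record.

A weight may depend on candidate values of the regressions that its conditioning variables determine. In the medication example, the weight on $T-m_1$ may depend on both income and the candidate probability $m_1$. This dependence is what makes the construction complete.

### 3.2 Combining the evidence

Choose a countable list of certificates with positive masses $\pi_\Lambda$ summing to one. Define

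$$E_n=\inf_{\gamma\in\Gamma}\sum_\Lambda\pi_\Lambda\prod_{i=1}^n e_\Lambda(O_i,\gamma),\qquad \tau_\alpha=\inf\{n\ge1:E_n\ge1/\alpha\}. \tag{7}$$

> **Algorithm 1: The envelope test.**
> 1. Fit any chosen regressions on development data. State their ranges and budgets.
> 2. Choose certificates and masses without using the test records.
> 3. Evaluate Equation (6) on each test record and form $E_n$.
> 4. Report $p_n=\min\{1,1/\max_{i\le n}E_i\}$.

## 4 FITTED-ANCHOR VALIDITY AND ITS LIMITS

### 4.1 A finite-sample validity guarantee

**Theorem 1** (Validity with an estimated anchor). *For either null in Equation (1), any collection of measurable transformations, any fits and budgets, and any list of certificates,*

$$\sup_{P\in\mathcal N}P(p_n\le\alpha\text{ for some }n)\le\alpha. \tag{8}$$

*If the budgets hold with probability at least $1-\eta$ over development data, the unconditional bound is $\alpha+\eta$.*

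The theorem covers hard clipping, which the earlier smoothness argument excludes. Taking the maximum of $p_n$ and the AO-CES treatment $p$-value preserves the bound. The next result shows that the corrected product supplies one family of certificates.

**Corollary 1** (Fourth-root budgets). *Consider the moment null with $J$ transformations satisfying $|h_j'|,|h_j''|\le K$. Let the budgets bound every regression error by $\delta>0$ in $L_4$, and bound $\|R\|_2$ and each $\|\widehat\psi_j\|_2$ by $\sigma>0$. For $\beta\in(0,1)$, put*

$$b_\delta=(2K\sigma+2K+3)\delta^2,\qquad x=\log\{2J/(\alpha\beta)\}.$$

*Suppose $b_\delta\le\sigma$ and $n\ge25x$. An explicit list of $2J$ certificates rejects by time $n$ with probability at least $1-\beta$ at every law that meets the budgets and has*

$$\max_j|\theta_j|\ge5b_\delta+4\sigma\sqrt{x/n}. \tag{9}$$

Under the hypotheses of the earlier theorem, these budgets hold with probability tending to one for $\delta=n^{-1/4}$ and an estimated $\sigma$ (Appendix A.2). The envelope test therefore has the same asymptotic guarantee without further assumptions, and it detects moments of order $n^{-1/2}$.

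### 4.2 Which laws can imitate the null?

A *lifted law* at $\gamma$ is a joint distribution of $(O,\nu)$ satisfying

$$\mathbb E[\rho\mid Z_\rho]=0\ \text{ for all }\rho,\qquad\mathbb E\ell\le0\ \text{ for all }\ell. \tag{10}$$

The regression values are now latent variables and need not be functions of the record. Let $\mathcal Q_\gamma$ contain the $O$-marginals of lifted laws, and put $\mathcal Q=\bigcup_\gamma\mathcal Q_\gamma$. Then $\mathcal N\subseteq\mathcal Q$. Each $\mathcal Q_\gamma$ is convex, because Equation (10) is linear in the joint distribution.

In the medication example, a lifted law lets patients with the same income have different probabilities of receipt. A null law can imitate this by letting the probability depend on very small income differences. Two conditions make the comparison exact. Neither is needed for Theorem 1.

**Assumption 1** (Regular restrictions). *There are finitely many restrictions and budgets. The sample space is a product of closed intervals and finite sets, the $\mathcal R_b$ are closed Euclidean sets, and $\Gamma$ is a compact Euclidean set. All $\rho,a_\rho,\ell$ are continuous. One budget is $\mathbb E\Psi\le M$, where $\Psi=1+|O|^p+|\nu|^p$ and $p\ge2$. All residuals and other losses are $o(\Psi)$ at infinity, uniformly in $\gamma$. Every $\gamma$ admitting a lifted law admits one that meets all budgets strictly.*

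For bounded records and ranges, the tail budget is vacuous when $M$ is large.

**Assumption 2** (Continuous measurements). *Each block $b$ has its own coordinate $z_b$ of $S_b$, ranging over $[0,1]$ or $\mathbb R$. This coordinate is not an explicit argument of any $\rho$ or $a_\rho$, and it belongs to $G_\rho$ only if $S_b\subseteq G_\rho$.*

Age, income, and a continuous comorbidity index can serve for $C$, $X$, and $V$. Call a law *diffuse* if $(z_1,\ldots,z_B)$ has a density conditional on the other coordinates. Treatment and outcome may be discrete.

### 4.3 An exact optimality guarantee

For each restriction, fix a countable family of compactly supported continuous weights that is dense among such functions in the supremum norm. The *universal list* contains all certificates with these weights and rational $\lambda_\ell\ge0$. It does not depend on the alternative. With KL denoting Kullback–Leibler divergence, define

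$$D(P)=\inf_{Q\in\mathcal Q}\mathrm{KL}(P\|Q),\qquad D^*(P)=\inf_{Q\in\mathcal Q}\mathrm{KL}(Q\|P),\qquad H(P)=-\log\sup_{Q\in\mathcal Q}\int\!\sqrt{dP\,dQ}.$$

**Theorem 2** (Exact limits of valid testing). *Suppose Assumptions 1–2 hold and $P$ is diffuse. Let $\tau_\alpha$ use the universal list.*

*(a) If $P\in\mathcal Q$, every valid test rejects under $P$ with probability at most $\alpha$, however many records it uses. If $P\notin\mathcal Q$, then $D(P)>0$ and $P(\tau_\alpha<\infty)=1$.*

*(b) If $P\notin\mathcal Q$, every valid test $\tau$ and the envelope test satisfy, respectively,*

$$\mathbb E_P\tau\ge\frac{\log(1/\alpha)}{D(P)},\qquad\lim_{\alpha\downarrow0}\frac{\mathbb E_P\tau_\alpha}{\log(1/\alpha)}=\frac1{D(P)}. \tag{11}$$

*(c) At fixed $\alpha$, the miss probabilities $\beta_n$ of any valid tests on $n$ records satisfy $\limsup_n-n^{-1}\log\beta_n\le D^*(P)$. The envelope test attains this bound:*

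$$\lim_{n\to\infty}-n^{-1}\log P(\tau_\alpha>n)=D^*(P). \tag{12}$$

*(d) Suppose $\Gamma$ is a single point, $P\notin\mathcal Q$, and $\alpha<1/4$. Any valid test on $n$ records with power at least $1-\alpha$ at $P$ needs $n\ge\log\{1/(4\alpha)\}/\{2H(P)\}$. A single certificate, chosen for $P$, gives that power whenever $n>\log(1/\alpha)/H(P)$.*

Parts (a)–(c) concern one test and hold at every diffuse law. Part (d) is nonasymptotic, so it also covers shrinking budgets and local alternatives. At level .05, its two sample-size bounds differ by a factor below four.

The correction regressions are unnecessary for detecting a fixed violation. Suppose $P$ meets $L_2$ budgets $\delta$ for $m_1,m_0,g$. Under the conditional null, any lifted law with marginal $P$ has its anchor within $4\delta$ of $A_0$, and its outcome regression within $2\delta$ of $g$. For bounded $h(v,a)$ that is $K$-Lipschitz in $a$, Cauchy–Schwarz then gives

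$$|\mathbb E[R\,h(V,A_0)]|\le\delta\,(4K\|R\|_2+2\|h\|_\infty).$$

Such functions determine conditional means. Every violation therefore lies outside $\mathcal Q$ once these three budgets fall below a positive constant depending on the law.

## 5 EXACT DETECTION BOUNDARIES

We compute $\mathcal Q$ in two settings, both with constant contexts and the conditional null.

**Gaussian measurements.** Model $g(T)=\gamma_0+\gamma_1T$, with $\gamma$ in a compact box. Use the block $(m_1,q)$, where $q(W)=\mathbb E[R\mid W]$, with positive $L_2$ error budgets $\delta$ and $\varepsilon$. Let the fits be continuous with at most linear growth, and let $\widehat q$ vanish somewhere. Take $p=4$ in the tail budget. Null laws need not be Gaussian.

**Proposition 1** (The Gaussian boundary). *Let $P$ be a nondegenerate Gaussian law meeting both error budgets, with its regression line in $\Gamma$. Put $\theta=\mathbb E[RA_0]$. For all sufficiently large $M$, Assumptions 1–2 hold, and $P\notin\mathcal Q$ exactly when*

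$$\theta^2>\min\{\delta^2-\|\widehat m_1-m_1\|_2^2,\ \mathrm{Var}(T\mid W)\}\cdot\min\{\varepsilon^2-\|\widehat q-q\|_2^2,\ \mathrm{Var}(R\mid W)\}. \tag{13}$$

*The value $\varepsilon=\infty$ is allowed and means that $q$ has no error budget.*

With exact fits and small budgets, the boundary is $|\theta|=\delta\varepsilon$. Thus root-$n$ detection needs a product rate, although validity does not.

Only the unused part of each budget matters. Suppose the errors are orthogonal, with norms $.8\delta$ and $.8\varepsilon$. Even with $g$ known, widening the corrected test by its bias bound detects only $|\theta|>\delta\varepsilon$. The envelope test detects $|\theta|>.36\,\delta\varepsilon$.

The Gaussian alternative in Appendix F of Anonymous (2027) has $\theta=.4$ and $\mathrm{Var}(R\mid W)=1.16$. It is detected under any correct anchor budget below .37, with no guarantee for the correction regression.

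**Binary treatment without learning conditions.** Let $T\in\{0,1\}$, $Y\in[0,1]$, $W\in[0,1]^d$, and $\gamma=(g(0),g(1))\in[0,1]^2$. Assume only that $\kappa\le m_1\le1-\kappa$, where $0<\kappa<1/2$. There are no error budgets, and Assumptions 1–2 hold with a vacuous tail budget. Define

$$w(m)=\frac{m-\kappa}{1-2\kappa},\qquad f_1(m)=\frac{(1-\kappa)w(m)}m,\qquad f_0(m)=\frac{\kappa\,w(m)}{1-m}.$$

Let $F^{-1}_{t,W}$ be the quantile function of $R$ given $T=t$ and $W$, and put

$$\underline\mu_t=\mathbb E\Big[\int_0^{f_t(m_1)}F^{-1}_{t,W}(u)\,du\ \Big|\ T=t\Big],\qquad\overline\mu_t=\mathbb E\Big[\int_{1-f_t(m_1)}^1F^{-1}_{t,W}(u)\,du\ \Big|\ T=t\Big].$$

**Proposition 2** (The overlap boundary). *A law satisfying the overlap bound belongs to $\mathcal Q$ exactly when $\underline\mu_t\le0\le\overline\mu_t$ for both $t=0,1$.*

For example, let $W$ be uniform on $[0,1]$ and let $Y$ be binary. On the lower and upper halves, take treatment probabilities .25 and .75, and recovery probabilities .2 and .8 in either arm. With $\kappa=.2$, we get $\underline\mu_1=7/12-.52>0$. The envelope test eventually rejects almost surely, while its false-positive bound assumes nothing about any learner. If the range of $m_1$ is all of $[0,1]$, the latent choice $m_1=T$ lifts every law, and nothing diffuse is detectable.

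The two calculations use ideas from sensitivity analysis: covariance bounds for omitted variables (Cinelli & Hazlett, 2020) and quantile bounds for unknown propensities (Dorn & Guo, 2023). Theorem 2 turns them into limits on every valid test.

## 6 DISCUSSION AND LIMITATIONS

Learning accuracy determines how much a valid anchor test can detect. The lifted model describes this dependence exactly, and the envelope test reaches the resulting limit.

The budgets are assumptions, and understating them invalidates the guarantee. Optimality is among tests that use the fits, the budgets, and the test records. Additional structure, such as smoothness of the true regressions, can permit more power. Theorem 2 also needs continuous fits and suitable continuous covariates. It does not cover an unrestricted $g$ whose only separate continuous argument is treatment.

The universal list is a theoretical construction, and we report no experiments. For fixed $\gamma$ and linearly parameterized weights, maximizing the average log envelope on development data is a concave problem. Any certificate chosen this way is valid. When a normal approximation is accurate, the threshold $1/\alpha$ can be more conservative than the original calibration. Interpreting a rejection as confounding still requires the measurement assumptions of Anonymous (2027).

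## A NOTATION AND SUPPORTING ARGUMENTS

Write $Pf=\int f\,dP$, let $\mathbb P_n$ be the empirical law, and let $C_b$ denote the bounded continuous functions of a record. We use four standard results (Sion, 1958; Dembo & Zeitouni, 1998).

- **Minimax theorem.** Optimization over a compact convex set of laws and over $f\in C_b$ can be interchanged for a separately continuous objective that is convex in the minimized argument and concave in the maximized one.
- **Donsker–Varadhan formula.** $\mathrm{KL}(P\|Q)=\sup_{f\in C_b}\{Pf+1-Q\exp f\}$.
- **Sanov's theorem.** Sublevel sets of $\mathrm{KL}(\cdot\|P)$ are weakly compact. For weakly closed $\mathcal F$, $\limsup_n n^{-1}\log P(\mathbb P_n\in\mathcal F)\le-\inf_{\mathcal F}\mathrm{KL}(\cdot\|P)$.
- **Chernoff–Stein lemma.** If $\mathrm{KL}(Q\|P)<\infty$, the smallest miss probability under $P^n$ among tests of $Q^n$ at a fixed level in $(0,1)$ is $\exp\{-n\mathrm{KL}(Q\|P)+o(n)\}$.

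### A.1 Proof of finite-sample validity

Fix $P\in\mathcal N$, with regressions $\nu(\cdot)$ and parameter $\gamma$. At these values, $Z_\rho$ is a function of $(G_\rho,a_\rho)$. Equations (2)–(3) give $\mathbb E\Lambda(O,\nu(O),\gamma)\le0$. Summing over certificates for which $1+\Lambda(\cdot,\cdot,\gamma)$ is everywhere nonnegative, put

$$\overline E_n=\sum_\Lambda\pi_\Lambda\prod_{i=1}^n\{1+\Lambda(O_i,\nu(O_i),\gamma)\}.$$

This is a nonnegative supermartingale with $\overline E_0\le1$, and $E_n\le\overline E_n$. Ville's maximal inequality gives $P(\sup_n\overline E_n\ge1/\alpha)\le\alpha$. Averaging over development data proves the second claim of Theorem 1. □

If the infima are not measurable, this argument bounds outer probability. Under Assumption 1, $E_n$ is an infimum of a Borel function over $\gamma$ and is universally measurable.

### A.2 The corrected product as a certificate

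*Proof of Corollary 1.* Suppress $j$. For any candidate $\nu$, write $A=m_1-m_0$ and $R=Y-g$. Let $\Delta_1,\Delta_0,\Delta_g,\Delta_r,\Delta_q,\Delta_k$ be the fitted minus candidate values of $m_1,m_0,g,r,q,k$. Expanding Equation (4) gives the pointwise identity $\widehat\psi=\psi^{\rm res}+\psi^{\rm rem}$, where

$$\begin{aligned}\psi^{\rm res}={}&Rh(A)-\widehat rR-\Delta_g\{h(A)-r\}+\Delta_1\{Rh'(A)-q\}-\Delta_0\{Rh'(A)-k\}\\&+\widehat q(T-m_1)-\widehat k(T-m_0),\\ \psi^{\rm rem}={}&R\{h(\widehat A)-h(A)-h'(A)(\Delta_1-\Delta_0)\}-\Delta_g\{h(\widehat A)-h(A)\}\\&+\Delta_g\Delta_r-\Delta_q\Delta_1+\Delta_k\Delta_0.\end{aligned}$$

This is a pointwise version of Equation (A.9) in Anonymous (2027). Every term of $\psi^{\rm res}$ is a residual with a permitted weight. At the true regressions, each is a product of square-integrable variables. Also,

$$|\psi^{\rm rem}|\le K|R|(\Delta_1^2+\Delta_0^2)+K|\Delta_g|(|\Delta_1|+|\Delta_0|)+|\Delta_g\Delta_r|+|\Delta_q\Delta_1|+|\Delta_k\Delta_0|.$$

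Apply the inequalities

$$|yz|\le\delta^2+\frac{(y^4-\delta^4)+(z^4-\delta^4)}{4\delta^2},\qquad|R|y^2\le\sigma\delta^2+\frac{\delta^2(R^2-\sigma^2)}{2\sigma}+\frac{\sigma(y^4-\delta^4)}{2\delta^2}.$$

They give $|\psi^{\rm rem}|\le b_\delta+\ell^*$, where $\ell^*$ is a nonnegative combination of budget losses. In particular, $|\mathbb E\widehat\psi-\theta|\le b_\delta$ whenever the budgets hold.

Set $\lambda=\sqrt{x/n}/\sigma$ and $u=\lambda b_\delta+\lambda^2\sigma^2/2$, so $u<1/4$. Give mass $1/(2J)$ to each certificate

$$\Lambda^\pm=\lambda(\pm\psi^{\rm res}+\ell^*)+\tfrac12\lambda^2(\widehat\psi^2-\sigma^2).$$

As in Catoni (2012), use $\phi(y)=1+y+y^2/2$. It satisfies $\phi\ge1/2$ and $\phi(y)\phi(-y)\ge1$. Hence

$$e_{\Lambda^\pm}\ge\phi(\pm\lambda\widehat\psi)-u\ge(1-2u)\phi(\pm\lambda\widehat\psi)>0.$$

Choose the transformation satisfying Equation (9) and the sign of its moment. Then

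$$\mathbb E[1/e_{\Lambda^\pm}]\le\frac{1-\lambda|\theta|+u}{1-2u}\le\exp(-\lambda|\theta|+5u)\le\exp(-x/n).$$

Markov's inequality gives $P(E_n<1/\alpha)\le(2J/\alpha)\exp(-x)=\beta$. □

The earlier theorem assumes fixed $J$, errors $o_{\mathbb P}(n^{-1/4})$ in $L_4$, and $L_2$ convergence of each $\widehat\psi_j$ to a square-integrable $\psi_j$. Reserve a growing number of independent records. Let $\sigma$ be one plus the largest empirical root mean square of $Y-\widehat g$ and the $\widehat\psi_j$ on them. Markov's inequality and the law of large numbers give $\sigma\to1+\max\{\|R\|_2,\max_j\|\psi_j\|_2\}$ in probability. With $\delta=n^{-1/4}$, the budgets and the two numerical conditions of Corollary 1 hold with probability tending to one.

### A.3 Completeness of the envelopes

From here through Appendix A.5, Assumptions 1–2 hold. The joint laws $\Pi$ with $\Pi\Psi\le M$ form a weakly compact set. On that set, integrals of continuous $o(\Psi)$ functions are weakly continuous. Moreover, $\mathbb E[\rho\mid Z_\rho]=0$ is equivalent to $\mathbb E[w(Z_\rho)\rho]=0$ for all compactly supported continuous $w$. The lifted pairs $(\gamma,\Pi)$ therefore form a compact set. Thus $\mathcal Q_\gamma$ and $\mathcal Q$ are weakly compact. By Pinsker's inequality, $D(P)>0$ whenever $P\notin\mathcal Q$.

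**Lemma A.1** (Domination). *Let $f\in C_b$ satisfy $Qf<0$ for every $Q\in\mathcal Q_\gamma$. Some certificate in the universal list satisfies $\Lambda(o,\nu,\gamma')>f(o)$ for all $(o,\nu)$ and all $\gamma'$ near $\gamma$.*

*Proof.* Let $\mathcal B$ be the space of continuous $F(o,\nu)$ for which $F/\Psi$ has a finite limit at infinity, with norm $\sup|F|/\Psi$. If the domain is compact, omit all terms at infinity. Certificates at $\gamma$ with compactly supported continuous weights form a convex cone $\mathcal C\subset\mathcal B$. The set $\mathcal U=\{F:\inf(F-f)/\Psi>0\}$ is nonempty, open, and convex.

Suppose the two sets are disjoint. The Hahn–Banach theorem gives a nonzero continuous linear functional $\mathsf L$ with $\mathsf L\le0$ on $\mathcal C$ and $\mathsf L\ge0$ on $\mathcal U$. Hence $\mathsf Lf\ge0$. The functional is positive, because adding a nonnegative function preserves $\mathcal U$. The Riesz theorem on the one-point compactification gives

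$$\mathsf LF=\int F\,d\Pi+c\lim_\infty F/\Psi,\qquad\Pi\ge0,\quad c\ge0.$$

The tail loss yields $\Pi\Psi+c\le M\,\Pi1$. Thus $\Pi\ne0$, and we may rescale to make it a probability law. It meets the tail budget. The limit term vanishes for $f$, for the other losses, and for weighted residuals of either sign. Consequently $\Pi$ is a lifted law with $\Pi f\ge0$, a contradiction.

Some certificate therefore lies in $\mathcal U$. As an element of $\mathcal B$, it depends continuously on its weights in supremum norm, on its multipliers, and on $\gamma$. Continuity in $\gamma$ follows from uniform continuity on compact sets and the uniform growth condition. Openness of $\mathcal U$ finishes the proof. □

**Lemma A.2** (Growth). *For any law $P$ and $0<d<D(P)$, there are $c>0$ and $f_1,\ldots,f_k\in C_b$, with $Pf_l>d$, such that every sample satisfies*

$$E_n\ge c\exp\big(n\min_l\mathbb P_nf_l\big). \tag{A.1}$$

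*Proof.* Fix $\gamma$. If $\mathcal Q_\gamma$ is nonempty, the Donsker–Varadhan formula and the minimax theorem give $f\in C_b$ with $Pf+1-s>d$, where $s=\max_{Q\in\mathcal Q_\gamma}Q\exp f$. Since $\log s\le s-1$, subtracting a constant slightly larger than $\log s$ gives

$$Pf>d,\qquad Q\exp f<1\quad\text{for all }Q\in\mathcal Q_\gamma.$$

If $\mathcal Q_\gamma$ is empty, take $f=d+1$. Lemma A.1, applied to $\exp f-1$, gives a listed envelope at least $\exp f$ on a neighborhood of $\gamma$. Finitely many such neighborhoods cover $\Gamma$. Take $c$ to be the smallest mass of their certificates. □

### A.4 Hiding the latent regression values

Partition the range of each $z_b$ into dyadic cells of length $2^{-L}$. For the range $[0,1]$, assign the endpoint 1 to the last cell. Let $\mathsf S_L$ replace each $z_b$ by an independent uniform draw from its cell.

**Lemma A.3** (Imitation). *Let $Q$ be the marginal of a lifted law $\Pi$ with strict budgets. For all sufficiently large $L$ and every $n$, the law $(\mathsf S_LQ)^n$ is a total-variation limit of mixtures of laws $P_\omega^n$ with $P_\omega\in\mathcal N$.*

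*Proof.* Consider the largest change in a loss when each $z_b$ moves by at most $2^{-L}$. It tends to zero pointwise and is bounded by a constant multiple of $\Psi$. By dominated convergence, for large $L$ the budgets survive every such movement. Fix such an $L$.

Choose Borel injections $c_b:\mathcal R_b\to[0,1)$, an integer $N$, and a key $\omega=(\omega_{b,i})\in[0,1)^{BN}$. Generate $P_\omega$ as follows. Draw $(O,\nu)$ from $\Pi$ and independent indices $I_b$ uniformly from $\{0,\ldots,N-1\}$. If the cell of $z_b$ starts at $2^{-L}j_b$, replace $z_b$ by

$$\widetilde z_b=2^{-L}\Big(j_b+\frac{I_b+U_b}N\Big),\qquad U_b=\{c_b(\nu_b)+\omega_{b,I_b}\}\bmod1. \tag{A.2}$$

*Each key gives a null law.* For fixed $\omega$, the value $\widetilde z_b$ determines $j_b,I_b,U_b$, and hence $\nu_b$. A Borel injection has a Borel image and a Borel inverse on that image. Thus $\nu_b$ is a measurable function of the modified $S_b$.

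The residuals and the $a_\rho$ are unchanged. If $z_b$ belongs to $G_\rho$, Assumption 2 puts $\nu_b$ in $Z_\rho$. The modified conditioning variables $(\widetilde G_\rho,a_\rho)$ are therefore functions of $(Z_\rho,I_1,\ldots,I_B)$. The indices are independent of $(O,\nu)$, so the tower property gives $\mathbb E[\rho\mid\widetilde G_\rho,a_\rho]=0$. The budgets hold by the choice of $L$. Hence $P_\omega\in\mathcal N$.

*A random key conceals the latent values.* Draw the entries of $\omega$ independently and uniformly, then draw $n$ records from $P_\omega$. Condition on their original records, latent values, and indices. If no index repeats within a block, the $Bn$ variables $U_b$ are independent uniforms. Replacing them by fresh uniforms in every case generates exactly $(\mathsf S_LQ)^n$. The total-variation distance is therefore at most the probability of a repeat, which is at most $Bn(n-1)/(2N)$. Let $N\to\infty$. □

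We record two consequences. For $Q\in\mathcal Q_\gamma$, let $Q^\circ$ be the marginal of a strictly feasible lifted law at $\gamma$. For $0<t<1$, the mixture $Q_t=(1-t)Q+tQ^\circ$ is also strictly feasible. Every valid test therefore satisfies

$$(\mathsf S_LQ_t)(\tau\le n)\le\alpha\quad\text{for all }n\text{ and all large }L. \tag{A.3}$$

For diffuse $P$, martingale convergence of the conditional density gives $\mathsf S_LP\to P$ in total variation. Given a valid test $\varphi$ on $n$ records, let $\varphi'$ apply it after smoothing each record. Then $Q^n\varphi'\le\alpha+nt$ and $P^n\varphi'=(\mathsf S_LP)^n\varphi$. For any $\epsilon>0$, choosing $t$ small and then $L$ large gives

$$Q^n\varphi'\le\alpha+\epsilon,\qquad|P^n\varphi'-P^n\varphi|\le\epsilon. \tag{A.4}$$

### A.5 Proof of exact optimality

**Part (a).** If $P\in\mathcal Q$, apply Equation (A.4) with $Q=P$ and $\varphi=\mathbf 1\{\tau\le n\}$. This gives $P(\tau\le n)\le\alpha$ for every $n$. If $P\notin\mathcal Q$, Lemma A.2 and the strong law give $E_n\to\infty$ almost surely.

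**Part (b).** For the lower bound, we may assume $\mathbb E_P\tau<\infty$ and fix $Q\in\mathcal Q$ with $\mathrm{KL}(P\|Q)<\infty$. Data processing and $Q_t\ge(1-t)Q$ give

$$\mathrm{KL}(\mathsf S_LP\|\mathsf S_LQ_t)\le\mathrm{KL}(P\|Q)-\log(1-t).$$

By Wald's identity, the divergence between the experiments stopped at $\tau\wedge n$ is their one-record divergence times $\mathbb E_{\mathsf S_LP}[\tau\wedge n]$. Put $y=(\mathsf S_LP)(\tau\le n)$. Data processing for the event $\{\tau\le n\}$ and Equation (A.3) yield

$$\mathbb E_{\mathsf S_LP}[\tau\wedge n]\,\{\mathrm{KL}(P\|Q)-\log(1-t)\}\ge y\log(1/\alpha)+y\log y+(1-y)\log(1-y).$$

Let $L\to\infty$, then $t\downarrow0$, then $n\to\infty$. Since $y\to1$, we obtain $\mathbb E_P\tau\cdot\mathrm{KL}(P\|Q)\ge\log(1/\alpha)$. Take the infimum over $Q$.

For the upper bound, apply Lemma A.2 with $0<d<D(P)$. If $n\ge\log\{1/(c\alpha)\}/d$, the event $\tau_\alpha>n$ requires $\mathbb P_nf_l\le d$ for some $l$. Hoeffding's inequality bounds its probability by $k\exp(-c'n)$, with $c'>0$ independent of $\alpha$. Summing gives $\mathbb E_P\tau_\alpha\le\log(1/\alpha)/d+O(1)$. Let $d\uparrow D(P)$.

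**Part (c).** Fix $Q\in\mathcal Q$ and let $\epsilon\downarrow0$ in Equation (A.4). Then $\beta_n$ is at least the smallest miss probability for testing $Q^n$ against $P^n$ at level $(1+\alpha)/2$. The Chernoff–Stein lemma and an infimum over $Q$ give the bound for all valid tests.

For attainment, take $0\le d<D^*(P)$; the case $D^*(P)=0$ is immediate. The compact set $\{P':\mathrm{KL}(P'\|P)\le d\}$ is disjoint from $\mathcal Q$. By Lemma A.2, each member has a weakly open neighborhood such that $E_n\ge1/\alpha$ whenever $n$ is large and $\mathbb P_n$ lies in that neighborhood. Choose a finite subcover. For large $n$, a miss requires $\mathbb P_n$ to lie in the complement of its union. This complement is closed, and $\mathrm{KL}(\cdot\|P)>d$ on it. Sanov's theorem gives an exponent of at least $d$. Let $d\uparrow D^*(P)$.

**Part (d).** Write $\varrho(P,Q)=\int\sqrt{dP\,dQ}$. For the test in Equation (A.4), Cauchy–Schwarz gives

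$$\varrho(P,Q)^n\le\sqrt{Q^n\varphi'}+\sqrt{P^n(1-\varphi')}\le2\sqrt{\alpha+\epsilon}.$$

Letting $\epsilon\downarrow0$ and maximizing over $Q$ proves the necessary sample size.

Conversely, $2\varrho(P,Q)=\inf_{f\in C_b}\{P\exp(-f)+Q\exp f\}$. The arithmetic–geometric mean inequality gives one direction. Clipping half the log likelihood ratio and approximating it by bounded continuous functions gives the other. Put $\varrho_*=\exp\{-H(P)\}$. Since $\mathcal Q$ is now convex, the minimax theorem supplies $f$ with

$$P\exp(-f)+s\le2(\varrho_*+\epsilon),\qquad s=\max_{Q\in\mathcal Q}Q\exp f.$$

Lemma A.1 gives an envelope $e_\Lambda\ge\exp(f)/\{(1+\epsilon)s\}$. Hence $P(1/e_\Lambda)\le(1+\epsilon)(\varrho_*+\epsilon)^2$. By Markov's inequality, this certificate alone misses with probability at most $\alpha^{-1}\{(1+\epsilon)(\varrho_*+\epsilon)^2\}^n$. If $nH(P)>\log(1/\alpha)$, this is at most $\alpha$ for small $\epsilon$. □

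### A.6 The Gaussian boundary

*Proof of Proposition 1.* Choose $w_0$ with $\widehat q(w_0)=0$. For each $\gamma$, the point mass with $W=w_0$, $T=m_1=\widehat m_1(w_0)$, $q=0$, and $Y=\gamma_0+\gamma_1T$ is a lifted law. Its budgets are strict for large $M$, uniformly in $\gamma$. The other parts of Assumptions 1–2 hold with $z_1=W_1$.

Call the two factors on the right of Equation (13) $v_1$ and $v_2$, and put $\xi=(T-m_1,R-q)$. Suppose $P$ has a lifted law with latent values $(m',q')$. Its parameter must be the regression line of $Y$ on $T$. With $\zeta=(m'-m_1,q'-q)$, the restrictions give $\mathbb E[\xi\mid W,\zeta]=\zeta$, so $\mathbb E[\zeta\mid W]=0$. Jensen's inequality and the orthogonal decomposition of each fitting error give $\mathbb E\zeta_i^2\le v_i$. The null gives

$$0=\mathbb E[Rm']=\mathbb E[q'm']=\theta+\mathbb E[\zeta_1\zeta_2].$$

Therefore $\theta^2\le v_1v_2$.

Conversely, suppose $\theta^2\le v_1v_2$. Under $P$, the vector $\xi$ is centered Gaussian and independent of $W$. Its covariance $\Sigma$ has diagonal entries $\mathrm{Var}(T\mid W)$ and $\mathrm{Var}(R\mid W)$, and off-diagonal entry $\mathbb E[(T-m_1)R]=-\theta$. Set

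$$\Omega=\begin{pmatrix}v_1&-\theta\\-\theta&v_2\end{pmatrix}.$$

Both $\Omega$ and the diagonal matrix $\Sigma-\Omega$ are positive semidefinite. Realize $\xi=\zeta+\zeta'$, with $\zeta\sim N(0,\Omega)$, $\zeta'\sim N(0,\Sigma-\Omega)$, and $W$ mutually independent. The latent values $(m',q')=(m_1,q)+\zeta$ satisfy their regression restrictions and both error budgets. They satisfy the tail budget for large $M$. Finally, $R$ is centered and uncorrelated with both $T$ and $m'$. Joint Gaussianity gives $\mathbb E[R\mid T,m']=0$, so $P\in\mathcal Q$. □

### A.7 The overlap boundary

*Proof of Proposition 2.* Both $f_t$ increase from zero to one on $[\kappa,1-\kappa]$. Consider binary variables $U$, allowing auxiliary randomization, with

$$P(U=1\mid W,T)=f_T(m_1(W)). \tag{A.5}$$

Given $(W,T)$, the expectation of $RU$ is smallest when $U$ selects the lowest values of $R$, and largest when it selects the highest. Mixing these choices separately in each arm shows that $\mathbb E[RU\mid T=t]$ ranges over exactly $[\underline\mu_t,\overline\mu_t]$. It remains to show that $P\in\mathcal Q$ exactly when some such $U$ has $\mathbb E[RU\mid T]=0$.

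Given a lifted law with latent probability $m'$, draw $U$ with $P(U=1\mid O,m')=f_T(m')$. Then

$$P(U=1,T=1\mid W,m')=(1-\kappa)w(m'),\qquad P(U=1,T=0\mid W,m')=\kappa\,w(m').$$

These expressions are affine in $m'$, and $\mathbb E[m'\mid W]=m_1$. Equation (A.5) follows. The lifted null gives $\mathbb E[RU\mid T]=\mathbb E[Rf_T(m')\mid T]=0$.

Conversely, given such a $U$, set $m'=\kappa+(1-2\kappa)U$. Write $w=w(m_1)$. Equation (A.5) gives

$$P(U=1\mid W)=w,\quad P(T=1,U=1\mid W)=(1-\kappa)w,\quad P(T=1,U=0\mid W)=\kappa(1-w).$$

Thus $\mathbb E[T\mid W,m']=m'$. Since $\mathbb E[R\mid T]=\mathbb E[RU\mid T]=0$ and $U$ is binary, also $\mathbb E[R\mid T,m']=0$. This is a lifted law with marginal $P$. □
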